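# A short convergence proof for an inverse-free Jarratt-type approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ezquerro and Hernández (1997) used recurrence relations to prove a semilocal convergence theorem for an inverse-free Jarratt-type method in Banach spaces. Their hypotheses are a Lipschitz first derivative, a Kantorovich parameter below $0.300637\ldots$, and a prescribed ball inside the domain. We prove their theorem from one estimate of the residual and a geometric series, with no auxiliary recurrences. The proof admits every parameter up to $1/3$ and requires a smaller ball.

*Keywords:* Nonlinear equations in Banach spaces; Jarratt-type method; Semilocal convergence

*AMS classification:* 65J15

## 1. Introduction

Multipoint methods of Jarratt's type [7] reach order four for smooth equations with one value of the function and two of its derivative per step. For an equation $F(x)=0$, where $F$ maps an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$, Argyros, Chen and Qian [2] proposed the version

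$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
H_n&=F'(x_n)^{-1}\left[F'\left(x_n+\tfrac23(y_n-x_n)\right)-F'(x_n)\right],\\
x_{n+1}&=y_n-\tfrac34H_n\left[I-\tfrac32H_n\right](y_n-x_n).
\end{aligned}\tag{1}
$$

The analysis in [2] needs a Lipschitz third derivative. Ezquerro and Hernández [6] obtained a semilocal theorem whose only smoothness assumption is

$$\|F'(u)-F'(v)\|\le K\|u-v\|,\qquad u,v\in\Omega.\tag{2}$$

Their proof applies the Banach lemma anew at each iterate and follows the resulting constants through three coupled real sequences. Its induction involves seven inequalities, and a polynomial of degree six determines when the sequences decrease. The later study [5] also rests on a system of real sequences. Argyros and George [3] use only the first derivative, but their analysis is local and so presupposes a solution.

This note replaces the recurrences by one observation. If $K\|F'(x_n)^{-1}\|\,\|y_n-x_n\|\le1/3$ and the step stays in $\Omega$, then

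$$\|F(x_{n+1})\|\le\tfrac38K\|y_n-x_n\|^2.\tag{3}$$

In [6], $F$ is linearized at $x_n$ along the whole step, which gives a constant larger than $1$ in place of $3/8$. We use that linearization only on the first quarter of the Newton step, and on the rest we linearize at the second point where (1) evaluates $F'$. The constant $3/8$ is small enough that a single bound for $F'(x)^{-1}$ on the whole ball suffices, and the errors are then controlled by repeated squaring.

Several ingredients are classical. Combining a uniform bound on the inverse with a quadratic bound on the residual is the pattern of the Newton–Mysovskikh theorem (see [8]). Our division of the step reflects the Radau rule with nodes $0,\,2/3$ and weights $1/4,\,3/4$; see Brent [4] for the connection between Jarratt's method and orthogonal polynomials. The cancellation involved is the one behind the high order of (1) for smooth operators, and the point here is that it remains useful under (2) alone. The uniqueness argument is essentially that of [6], where it is credited to [1].

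Throughout, $B(x,r)$ and $\overline{B(x,r)}$ are the open and closed balls with centre $x$ and radius $r$.

## 2. A convergence theorem

We assume $K>0$ and $F(x_0)\ne0$. Both are implicit in [6], whose statement divides by $K$ and places $x_0$ in an open ball of radius proportional to $\|y_0-x_0\|$. (If $F(x_0)=0$, the iteration is constant and the uniqueness argument below applies unchanged.)

**Theorem 2.1.** *Let $X,Y$ be Banach spaces, let $\Omega\subset X$ be open and convex, and let $F:\Omega\to Y$ be Fréchet differentiable and satisfy (2). Suppose that $x_0\in\Omega$, that $\Gamma_0=F'(x_0)^{-1}$ exists, and that*

$$\|\Gamma_0\|\le a,\qquad\|y_0-x_0\|\le b,\qquad a_0=abK\le\tfrac13.$$

*Suppose also that $\overline{B(x_0,\rho)}\subset\Omega$, where*

$$\rho=\frac{\lambda}{1-a_0}\,\|y_0-x_0\|,\qquad\lambda=1+\frac{a_0}{2}(1+a_0).$$

*Then (1) is well defined, all $x_n,y_n$ lie in $B(x_0,\rho)$, and $\{x_n\}$ converges to a zero $x^*\in\overline{B(x_0,\rho)}$ of $F$. The convergence is at least R-quadratic:*

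$$\|x^*-x_n\|\le\rho\,a_0^{\,2^n-1},\qquad n\ge0.\tag{4}$$

*Furthermore, $x^*$ is the only zero of $F$ in $B(x_0,2/(aK)-\rho)\cap\Omega$.*

**Proof.** Since $\lambda\le11/9$, we have $aK\rho\le\lambda a_0/(1-a_0)\le11/18<5/8$. Hence $\|I-\Gamma_0F'(x)\|<5/8$ on $\overline{B(x_0,\rho)}$, and by the Neumann series $F'(x)$ is invertible there, with

$$\|F'(x)^{-1}\|\le\tfrac83a.\tag{5}$$

Write $\delta_n=\|y_n-x_n\|$. We show by induction that $x_n$ is defined and

$$\|x_n-x_0\|\le(1-a_0^n)\rho,\qquad\delta_n\le a_0^n\delta_0.\tag{6}$$

This is trivial for $n=0$. Assume it for some $n$, and put

$$d=y_n-x_n,\qquad w=x_n+\tfrac14d,\qquad z=x_n+\tfrac23d.$$

*The step.* As $\lambda\delta_n\le a_0^n(1-a_0)\rho$, every point within $\lambda\delta_n$ of $x_n$ is within $(1-a_0^{n+1})\rho$ of $x_0$. In particular $y_n,w,z\in B(x_0,\rho)$, so $H=H_n$ and $x_{n+1}$ are defined.

We have $K\|F'(x_n)^{-1}\|\delta_n\le a_0$. For $n=0$ this is the hypothesis, and for $n\ge1$ the left side is at most $\frac83a_0^2\le a_0$ by (5) and (6). Thus (1) and (2) give

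$$\|F'(x_n)H\|\le\tfrac23K\delta_n,\qquad\|H\|\le\tfrac23a_0\le\tfrac29,\qquad\|x_{n+1}-y_n\|\le(\lambda-1)\delta_n\le\tfrac29\delta_n.\tag{7}$$

So $\|x_{n+1}-x_n\|\le\lambda\delta_n$, which proves the first inequality of (6) for $n+1$.

*The residual.* Let $E(u,v)=F(v)-F(u)-F'(u)(v-u)$. Integrating (2) along a segment gives $\|E(u,v)\|\le\frac K2\|v-u\|^2$ for $u,v\in\Omega$. By the definition of $E$ and the relation $F(x_n)=-F'(x_n)d$,

$$
\begin{aligned}
F(w)&=-\tfrac34F'(x_n)d+E(x_n,w),\\
F(x_{n+1})-F(w)&=F'(z)(x_{n+1}-w)-E(z,w)+E(z,x_{n+1}).
\end{aligned}
$$

By (1), $F'(z)=F'(x_n)(I+H)$ and $x_{n+1}-w=\frac34(I-H+\frac32H^2)d$, so that

$$F'(z)(x_{n+1}-w)=\tfrac34F'(x_n)\left(I+\tfrac12H^2+\tfrac32H^3\right)d.$$

Adding the two equations, we obtain

$$F(x_{n+1})=E(x_n,w)-E(z,w)+E(z,x_{n+1})+\tfrac38F'(x_n)H^2(I+3H)d.$$

Here $\|w-x_n\|=\frac14\delta_n$, $\|w-z\|=\frac5{12}\delta_n$ and $\|x_{n+1}-z\|\le(\frac13+\frac29)\delta_n=\frac59\delta_n$. By (7), the last term has norm at most $\frac38\cdot\frac23\cdot\frac29\cdot\frac53K\delta_n^2=\frac5{54}K\delta_n^2$. Therefore

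$$\|F(x_{n+1})\|\le\left(\frac1{32}+\frac{25}{288}+\frac{25}{162}+\frac5{54}\right)K\delta_n^2=\frac{473}{1296}K\delta_n^2\le\frac38K\delta_n^2,$$

which is (3). Together with (5) and $\delta_n\le b$, this yields

$$\delta_{n+1}\le aK\delta_n^2\le a_0\delta_n,\tag{8}$$

and the induction is complete.

*The limit.* By (8), the bounds $\|x_{n+1}-x_n\|\le\lambda\delta_n$ decrease geometrically. So $\{x_n\}$ converges to some $x^*\in\overline{B(x_0,\rho)}$, with $\|x^*-x_n\|\le\lambda\delta_n/(1-a_0)$, and $F(x^*)=0$ by (3) and continuity. The first inequality of (8) gives $aK\delta_n\le(aK\delta_0)^{2^n}$. Hence $\delta_n\le a_0^{2^n-1}\delta_0$, and (4) follows.

*Uniqueness.* If $v\in\Omega$ is a zero of $F$ different from $x^*$, then

$$v-x^*=\Gamma_0\int_0^1\left[F'(x_0)-F'((1-t)x^*+tv)\right](v-x^*)\,dt.$$

Taking norms and dividing by $\|v-x^*\|$ gives $1\le\frac{aK}2(\rho+\|v-x_0\|)$. Thus $v\notin B(x_0,2/(aK)-\rho)$, while $x^*$ belongs to this ball because $aK\rho<1$. □

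The theorem of Ezquerro and Hernández follows on comparing radii.

**Corollary 2.2** ([6, Theorem 2.1]). *Let $F,\Omega,x_0,a,b,K,\lambda$ be as in Theorem 2.1, but replace the conditions on $a_0$ and $\rho$ by the following two:*

- *$a_0=abK<s$, where $s=0.300637\ldots$ is the least positive root of $2x^6+3x^5+8x^4-5x^3-8x^2-24x+8$;*
- *$\overline{B(x_0,r)}\subset\Omega$, where*

$$r=\frac{\lambda}{1-M_0}\|y_0-x_0\|,\qquad M_0=\frac{a_0(8+8a_0+5a_0^2+2a_0^3+a_0^4)}{8(1-b_0)},\qquad b_0=a_0\lambda.$$

*Then (1) is well defined, all $x_n,y_n$ lie in $B(x_0,r)$, and $\{x_n\}$ converges at least R-quadratically to a zero $x^*\in\overline{B(x_0,r)}$ of $F$. It is the only zero in $B(x_0,2/(aK)-r)\cap\Omega$.*

**Proof.** Since $a_0<0.31$, we have $b_0<3/8$, and the numerator of $M_0$ is less than $3.5$. Hence $a_0<M_0<0.7$, so $\rho<r$ and Theorem 2.1 applies. Its uniqueness ball contains $B(x_0,2/(aK)-r)$, which in turn contains $x^*$ because $aK(\rho+r)<\frac58+b_0/0.3<2$. □

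The error bound derived inside the proof in [6] is $\gamma^{2^n-1}/(aK)$, with $\gamma=M_0/(1-b_0)$. It also follows from (4), since $a_0<\gamma$ and $\rho<1/(aK)$.

## 3. Example

The following equation shows that Theorem 2.1 covers more cases than Corollary 2.2. Take $\Omega=\mathbb R$, $x_0=0$ and

$$F(x)=x-\tfrac12x|x|-\tfrac13.$$

Then $F'(x)=1-|x|$, and $F''(x_0)$ does not exist. On every open interval containing $x_0$ the best constants are $a=1$, $b=1/3$ and $K=1$. Thus $a_0=1/3>s$, and no restriction of the domain makes Corollary 2.2 applicable at $x_0$.

Theorem 2.1 applies with $\rho=11/18$. The iterates converge to $x^*=1-1/\sqrt3$, the only zero in $(-25/18,25/18)$, and $|x^*-x_n|\le\frac{11}{6}\,3^{-2^n}$.
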